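\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The rate of randomness in risk-sensitive games]{The rate of randomness needed by the minimizer in continuous-time zero-sum games with risk-sensitive average cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a continuous-time stochastic game, a mixed action stands for an independent lottery at every instant. We ask what risk-sensitive average cost the minimizer can guarantee if he must play pure actions, which he may switch arbitrarily fast, and has only $hT/\ln 2+o(T)$ private coin tosses by time $T$. The state space is countable, the action sets are finite, and the transition and cost rates may be unbounded. Under irreducibility and a Lyapunov condition, we prove that a finite rate $h$ suffices to guarantee the value of the game exactly, while the rate $h=0$ is no better than having no coins. If, in addition, each transition rate is a product of a function of one player's action and a function of the other's, we determine the optimal guarantee for every $h$. It is attained and equals $\sup\{\Lambda(\alpha,\beta)-(\alpha+\beta)h\}$, where the $\Lambda(\alpha,\beta)$ are the principal eigenvalues of a two-parameter deformation of the Hamilton--Jacobi--Isaacs operator. We compute the optimal guarantee in an inspection game and verify the assumptions for a controlled birth-death system.
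\end{abstract}

\maketitle

\section{INTRODUCTION}

Optimal strategies in zero-sum stochastic games are in general randomized. In continuous time, randomization is modeled by averaging the transition and cost rates with respect to the mixed actions, as if a new lottery were drawn at every instant. For the risk-sensitive average cost, which is the exponential growth rate of $E[\exp\int_0^Tc\,dt]$, this model was studied by Ghosh, Kumar and Pal \cite{GKP} for bounded rates and by Ghosh, Golui, Pal and Pradhan \cite{GGPP} for unbounded rates. See \cite{BG}, \cite{BR} for games in discrete time and \cite{BP} for the control problem. In \cite{GGPP} the value $\rho$ is obtained as the principal eigenvalue of a Hamilton--Jacobi--Isaacs (HJI) equation, and optimal strategies as its mini-max selectors. The averaging takes place inside the exponential. Such a strategy therefore consumes an infinite amount of randomness per unit time and bears no risk from it. This raises a question: \emph{how many coin tosses per unit time does the minimizer need in order to guarantee $\rho$, and what can he guarantee with fewer?}

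The players observe only the state, so one might expect a few coins, reused forever, to be enough. There are two obstacles. First, exponentially rare events matter for this criterion, and the maximizer can profit from simply \emph{guessing} the coins. Second, the jumps of the state \emph{leak} information about the minimizer's actions, and here too an atypical path may dominate the expectation.

Limited randomness has been studied for repeated games in discrete time with expected average payoff. Neyman and Okada \cite{NO} and Gossner and Vieille \cite{GV} expressed the guarantee of a player with a bounded entropy rate through Shannon entropy. Gossner and Tomala \cite{GT} treated teams under imperfect monitoring, and Valizadeh and Gohari \cite{VG} a leaking random source; see also \cite{HNU}. In cryptography, Merhav and Arikan \cite{MA} related the key rate to the exponential effort of a guessing wiretapper. For risk-sensitive jump processes with one controller, Zhong and Ouyang \cite{ZO} quantify a different restriction, namely holding actions fixed between updates. We know of no earlier work on the amount of randomness needed in a risk-sensitive stochastic game.

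We work in the model of \cite{GGPP}, with (a) a countable state space, (b) finite action sets, (c) possibly unbounded transition and cost rates, and (d) history-dependent strategies. We assume irreducibility and a Lyapunov condition (Assumption \ref{A1}). The latter differs from that of \cite{GGPP}; it holds for every finite state space and for the population model of that paper. Let $R(h)$ be the least cost that the minimizer can guarantee with $hT/\ln2+o(T)$ coin tosses by time $T$. No limit is placed on how fast he switches actions. Let $\bar\rho$ be what he can guarantee with pure strategies. We prove the following.
\begin{itemize}
\item An explicit finite rate suffices to guarantee exactly $\rho$. On the other hand, $R(0)=\bar\rho$ and $R(h)\ge\bar\rho-h$. Thus a positive rate is necessary whenever mixing is of any use (Theorem \ref{T2}).
\item Suppose also that $q(j|i,a,b)=f_{ij}(a)g_{ij}(b)$ for $j\ne i$. This is the case when each transition is controlled by at most one player, and it places no restriction on the cost. Then
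\[
R(h)=\sup\{\Lambda(\alpha,\beta)-(\alpha+\beta)h:\ \alpha,\beta\ge0,\ \alpha+\beta\le1\},
\]
and an optimal strategy exists for every $h$ (Theorem \ref{T3}).
\end{itemize}
Here $\Lambda(\alpha,\beta)$ is the principal eigenvalue of the operator \eqref{H}. The parameter $\alpha$ accounts for leakage and $\beta$ for guessing, and $\Lambda(0,0)=\rho$. Without the product form we prove that the supremum is a lower bound (Theorem \ref{T1}); we do not know whether equality still holds.

The lower bound follows an $L^p$ norm over the coin outcomes along the play. This is a risk-sensitive counterpart of the entropy argument of \cite{NO}, \cite{GV}, in the spirit of Arimoto's converse in channel coding \cite{Ar}. For the upper bound, the coins select an integer $k$, and the minimizer uses the $k$-th digit of the current time as his lottery. By Bessel's inequality the opponent can exploit only a few values of $k$ at once. This reduces the problem to keeping three scores small simultaneously, which we do by Blackwell's approachability argument \cite{Bl}; compare \cite{CV} for mean-payoff games.

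Section 2 contains the model, the assumptions and the eigenvalue problems. Section 3 proves the main results. Section 4 gives two examples.

\section{The game model}

The game is given by $\{S,(A(i),B(i),i\in S),q,c\}$, where
\begin{itemize}
\item $S$ is a finite or countable state space;
\item $A(i)$ and $B(i)$ are the finite action sets of player 1 (the maximizer) and player 2 (the minimizer);
\item the real numbers $q(j|i,a,b)$ are transition rates: they are nonnegative for $j\ne i$, and $\sum_jq(j|i,a,b)=0$;
\item $c(i,a,b)\ge0$ is the rate at which player 2 pays player 1.
\end{itemize}
Put $d(i,a,b)=c(i,a,b)+q(i|i,a,b)$. Functions of the actions are extended to mixed actions $\mu\in P(A(i))$, $\nu\in P(B(i))$ by averaging. The state process is denoted by $\xi_t$. A strategy of player 1 is a process with values in $P(A(\xi_{t-}))$ which is predictable for the natural filtration of $\xi$. These strategies form the set $\Pi^1$, and $\Pi^2$ is defined likewise. A strategy is \emph{pure} if its values are Dirac measures. For $\pi\in\Pi^1$ and $\sigma\in\Pi^2$ let
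\begin{equation}\label{J}
\begin{gathered}
Z_T(i,\pi,\sigma)=E_i^{\pi,\sigma}\Bigl[e^{\int_0^Tc(\xi_t,\pi_t,\sigma_t)dt}\Bigr],\\
J(i,\pi,\sigma)=\limsup_{T\to\infty}\frac1T\ln Z_T(i,\pi,\sigma).
\end{gathered}
\end{equation}

\begin{definition}
A coin strategy $\sigma$ of player 2 consists of pure strategies $\sigma^z$, $z\in\{0,1\}^{\mathbb N}$, and a nondecreasing integer-valued function $n(T)\ge0$, such that the restriction of $\sigma^z$ to $[0,T]$ depends on $z$ only through $z_1,\dots,z_{n(T)}$. We call this string the key. We define $Z_T(i,\pi,\sigma)$ as the average of $Z_T(i,\pi,\sigma^z)$ over the $2^{n(T)}$ keys, and $J$ as in \eqref{J}. For $h\ge0$, let $\Sigma(h)$ be the set of coin strategies with $\limsup_{T\to\infty}n(T)\ln2/T\le h$, and let
\[
R(i,h)=\inf_{\sigma\in\Sigma(h)}\sup_{\pi\in\Pi^1}J(i,\pi,\sigma).
\]
\end{definition}

Thus player 1 knows $\sigma$, but sees neither the coins nor the actions of player 2. For $\psi\ge0$ define
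\[
\begin{gathered}
\bar q(j|i,a)=\max_bq(j|i,a,b),\\
\bar L\psi(i)=\max_{a,b}\Bigl[d(i,a,b)\psi(i)+\sum_{j\ne i}\bar q(j|i,a)\psi(j)\Bigr].
\end{gathered}
\]
A function on $S$ is \emph{norm-like} if its sublevel sets are finite.

\begin{assumption}\label{A1}
\begin{enumerate}
\item[(i)] The chain is irreducible under every pair of stationary strategies.
\item[(ii)] There are functions $V,W\ge1$, a finite set $\mathscr K$ and constants $\gamma>0$, $\bar\lambda\ge0$ such that $V/W$ is norm-like and, for $U=V$ and $U=W$,
\[
\bar LU\le\bar\lambda U\ \text{ on }\mathscr K,\qquad \bar LU\le-\gamma U\ \text{ on }S\setminus\mathscr K.
\]
\end{enumerate}
\end{assumption}

Assumption \ref{A1} is in force throughout Sections 2 and 3. For finite $S$, part (ii) holds with $\mathscr K=S$ and $V=W=1$. Since $V$ is norm-like and $\sum_jq(j|i,a,b)V(j)\le\bar\lambda V(i)$, the process does not explode. The next assumption is used only in Lemma \ref{Ldual} and Theorem \ref{T3}.

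\begin{assumption}\label{A2}
For $j\ne i$ there are functions $f_{ij},g_{ij}\ge0$ such that $q(j|i,a,b)=f_{ij}(a)g_{ij}(b)$.
\end{assumption}

We shall compute with path densities. A path $\omega$ on $[0,T]$ from $i_0=i$ has finitely many jump times $t_1<t_2<\cdots$ and successive states $i_1,i_2,\dots$. Let $d\omega$ be counting measure on the number of jumps and the states, times Lebesgue measure on the jump times. Let $x_t$ and $y_t(j)\ge0$, $j\ne\xi_{t-}$, be predictable, with $|x_t|+\sum_jy_t(j)$ bounded by a function of $\xi_{t-}$. Put
\[
\mathcal E_T[x,y](\omega)=\exp\Bigl(\int_0^Tx_t\,dt\Bigr)\prod_ly_{t_l}(i_l).
\]
The law of the jump process with intensities $y$, restricted to the event of no explosion by time $T$, has density $\mathcal E_T[-\sum_jy(j),y]$; see \cite{Ja}. In particular, for $\sigma\in\Pi^2$, $Z_T(i,\pi,\sigma)$ is the integral of the \emph{weight}
\[
\mathcal E_T[\,d(\xi_{t-},\pi_t,\sigma_t),\ q(\cdot|\xi_{t-},\pi_t,\sigma_t)\,].
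\]

\begin{lemma}\label{Lpath}
\begin{enumerate}
\item[(i)] If $x_t+\sum_jy_t(j)\le0$, then $\int\mathcal E_T[x,y]\,d\omega\le1$. The same holds if jumps carry marks from a finite set, the sum and the integral then being taken over the marks as well.
\item[(ii)] If $\psi\ge0$ has finite support and $x_t\psi(\xi_{t-})+\sum_jy_t(j)\psi(j)\ge\lambda\psi(\xi_{t-})$, then $\int\mathcal E_T[x,y]\psi(\xi_T)\,d\omega\ge e^{\lambda T}\psi(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $\mathcal E_T[x,y]$ is at most a subprobability density. In (ii) we may assume $\psi(i)>0$. The process with intensities $y_t(j)\psi(j)/\psi(\xi_{t-})$ stays in the support of $\psi$ and does not explode. Its density, multiplied by $e^{\lambda T}\psi(i)$, is at most $\mathcal E_T[x,y]\psi(\xi_T)$.
\end{proof}

\begin{lemma}\label{Lreach}
If $\pi_t$ is the uniform distribution on $A(\xi_{t-})$ for $t\in(s-1,s]$, then $P_i^{\pi,\sigma}(\xi_s=j)>0$ for all $i,j\in S$ and $\sigma\in\Pi^2$.
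\end{lemma}

\begin{proof}
Let player 1 play uniformly. Put $S_0=\{j\}$, and obtain $S_{n+1}$ by adding to $S_n$ the states from which the rate into $S_n$ is positive for every action $b$. Since the action sets are finite, each state outside $\bigcup_nS_n$ has an action with zero rate into this union. By irreducibility the union is $S$. From a state in $S_{n+1}\setminus S_n$, the intensity of a jump into $S_n$ is bounded below and the total intensity is bounded above. Such a jump therefore occurs within any prescribed time with positive conditional probability. Likewise the process stays at $j$ for any prescribed time with positive conditional probability. The claim follows by induction on $n$.
\end{proof}

We now introduce the operators. Let $\Theta=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le1\}$. For $\theta=(\alpha,\beta)\in\Theta$ put $p=1/(1-\alpha)\in[1,\infty]$. We use the convention $0^0=1$. For $\mu\in P(A(i))$, $\nu\in P(B(i))$ and $\kappa=(\kappa_b)\in P(A(i))^{B(i)}$, let
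\begin{align*}
d_\theta(i,\mu,\kappa,\nu)&=\sum_b\nu(b)\bigl[(1-\beta)d(i,\mu,b)+\beta d(i,\kappa_b,b)\bigr],\\
q_\theta(j|i,\mu,\kappa,\nu)&=\bigl\|\,b\mapsto q(j|i,\mu,b)^{1-\beta}q(j|i,\kappa_b,b)^{\beta}\,\bigr\|_{L^p(\nu)},\qquad j\ne i.
\end{align*}
One may think of $\mu$ as the action of a maximizer who does not know $b$, and of $\kappa_b$ as the action of one who does. For $\psi\ge0$ with $\psi/V$ bounded, define
\begin{equation}\label{H}
H_\theta\psi(i)=\min_\nu\max_{\mu,\kappa}\Bigl[d_\theta(i,\mu,\kappa,\nu)\psi(i)+\sum_{j\ne i}q_\theta(j|i,\mu,\kappa,\nu)\psi(j)\Bigr].
\end{equation}
The series converges uniformly, because $\sum_{j\ne i}\max_a\bar q(j|i,a)V(j)<\infty$. The bracket is continuous in $(\mu,\kappa,\nu)$ if $\alpha<1$. For $\theta=(1,0)$ it is continuous in $\mu$ and is the increasing limit of the brackets for $(\alpha,0)$, hence lower semicontinuous in $\nu$. So the extrema are attained. The operator $H_{(0,0)}$ is the HJI operator of \cite{GGPP}, and $H_{(0,1)}$ is its analogue with $\min_b\max_a$ over pure actions.

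For nonnegative functions $F,G$ on a finite probability space, H\"older's inequality gives
\begin{equation}\label{holder}
\|F^{1-\beta}G^\beta\|_p\le\|F\|_1^{1-\alpha-\beta}\,\|F\|_\infty^{\alpha}\,\|G\|_1^{\beta}.
\end{equation}
Hence $q_\theta(j|i,\mu,\kappa,\nu)\le(1-\beta)\bar q(j|i,\mu)+\beta\sum_b\nu(b)\bar q(j|i,\kappa_b)$, and the bracket in \eqref{H} is at most $\bar L\psi(i)$. The following properties are now immediate.
\begin{itemize}
\item[(H1)] If $\phi\le\psi$ and $\phi(i)=\psi(i)$, then $H_\theta\phi(i)\le H_\theta\psi(i)$.
\item[(H2)] $H_\theta$ is positively homogeneous, and $H_\theta(\phi+\psi)\le H_\theta\phi+\bar L\psi$.
\item[(H3)] If $0\le\psi_n\le W$ and $\psi_n\to\psi$ pointwise, then $H_\theta\psi_n\to H_\theta\psi$ pointwise.
\end{itemize}
In place of the Dirichlet eigenfunctions of \cite{BP}, \cite{GGPP} we use finitely supported subsolutions, and define the principal eigenvalue by
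\[
\Lambda(\theta)=\sup\{\lambda:\ H_\theta\psi\ge\lambda\psi\text{ for some finitely supported }\psi\ge0,\ \psi\ne0\}.
\]
Taking an indicator function shows that $\Lambda(\theta)>-\infty$. Scaling $\psi$ until it touches $W$ from below shows that $\Lambda(\theta)\le\bar\lambda$.

\begin{lemma}\label{Lsuper}
If $\lambda>\max\{\Lambda(\theta),-\gamma\}$, there is a function $0<\psi\le W$, equal to $W$ outside a finite set, such that $H_\theta\psi\le\lambda\psi$.
\end{lemma}

\begin{proof}
Take finite sets $D_n\uparrow S$. Consider the functions $0\le\phi\le W$ with $H_\theta\phi+1/n\ge\lambda\phi$ on $D_n$. This family contains $WI_{D_n^c}$. By (H1) and (H3) it is closed under maxima and pointwise limits, so it has a largest element $\psi_n$. If $\psi_n(i)<W(i)$, then $i\in D_n$ and
\begin{equation}\label{eqn}
H_\theta\psi_n(i)+1/n=\lambda\psi_n(i),
\end{equation}
since otherwise $\psi_n(i)$ could be increased. As $H_\theta\psi_n\ge0$ at any zero of $\psi_n$, it follows that $\psi_n>0$. The $\psi_n$ decrease to a function $\psi_\infty$ with $H_\theta\psi_\infty\ge\lambda\psi_\infty$.

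Suppose $\psi_\infty\ne0$. For small $\varepsilon>0$ the function $\phi=(\psi_\infty-\varepsilon V)^+$ is nonzero. Its support is finite because $V/W$ is norm-like. On this support, (H1) and (H2) give
\[
\lambda(\phi+\varepsilon V)\le H_\theta(\phi+\varepsilon V)\le H_\theta\phi+\varepsilon\bar LV.
\]
Thus $H_\theta\phi\ge\lambda\phi$ except possibly on the finite set $\mathscr K\cap\{\psi_\infty>0\}$, where the error is $O(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\Lambda(\theta)\ge\lambda$, a contradiction.

So $\psi_n<W$ on $\mathscr K$ for some $n$. We take $\psi=\psi_n$. Where $\psi<W$ we have \eqref{eqn}. Where $\psi=W$ we have $H_\theta\psi\le\bar LW\le-\gamma W\le\lambda\psi$.
\end{proof}

From now on, $\rho=\Lambda(0,0)$ and $\bar\rho=\Lambda(0,1)$. The next statement is the analogue, under our assumptions, of the existence of the value in \cite{GGPP}.

\begin{proposition}\label{Pvalue}
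The game with strategy sets $\Pi^1,\Pi^2$ has the value $\rho\ge0$ at every initial state. For every $\lambda>\bar\rho$, player 2 has a pure stationary strategy which guarantees $J\le\lambda$.
\end{proposition}

\begin{proof}
Let $\theta$ be $(0,0)$ or $(0,1)$, and take $\lambda,\psi$ as in Lemma \ref{Lsuper}. Let player 2 use a minimizer in \eqref{H}, which can be chosen pure if $\theta=(0,1)$. Lemma \ref{Lpath}(i) with $x=d-\lambda$ and $y(j)=q(j|\cdot)\psi(j)/\psi(\xi_{t-})$ gives $Z_T\le e^{\lambda T}\psi(i)/\inf\psi$. Hence $J\le\lambda$. Since $J\ge0$, this also shows that $\Lambda(\theta)\ge0$.

Conversely, let $H_{(0,0)}\psi\ge\lambda\psi$ with $\psi\ne0$ finitely supported. Let player 1 play uniformly until time $1$, and afterwards optimally in the matrix games defining $H_{(0,0)}\psi$. Lemmas \ref{Lreach} and \ref{Lpath}(ii) give $J\ge\lambda$ against every $\sigma\in\Pi^2$.
\end{proof}

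\section{Existence of optimal coin strategies}

In this section we compare $R(i,h)$ with
\[
R^*(h)=\sup_{(\alpha,\beta)\in\Theta}\{\Lambda(\alpha,\beta)-(\alpha+\beta)h\}.
\]
We begin with the lower bound.

\begin{thm}\label{T1}
Suppose Assumption \ref{A1} holds. Then $R(i,h)\ge R^*(h)$ for all $i\in S$ and $h\ge0$.
\end{thm}

\begin{proof}
We may restrict the supremum to $\alpha<1$. Indeed, the minima of an increasing family of continuous functions on a compact set converge to the minimum of the limit. So $H_{(\alpha,0)}\psi\uparrow H_{(1,0)}\psi$ as $\alpha\uparrow1$, and hence $\lim_{\alpha\uparrow1}\Lambda(\alpha,0)\ge\Lambda(1,0)$.

Fix $\sigma\in\Sigma(h)$, a point $\theta$ with $\alpha<1$, and $\lambda<\lambda'<\Lambda(\theta)$. Take $\psi\ge0$ with finite nonempty support $D$ such that $H_\theta\psi\ge\lambda'\psi$.

\emph{Claim.} Let $\pi\in\Pi^1$ be uniform on $(s-1,s]$. There is $c_0>0$ such that, for each $T>s$, some $\pi'\in\Pi^1$ agrees with $\pi$ on $[0,s]$ and satisfies
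\[
Z_T(i,\pi',\sigma)\ge c_0\,e^{\lambda T}K^{-(\alpha+\beta)},\qquad K=2^{n(T)}.
\]

Let $b^k_t$, $1\le k\le K$, be the action prescribed by the $k$-th key. We shall choose predictable processes $\mu_t$ and $\kappa_t=(\kappa_{t,b})$, with $\mu_t=\kappa_{t,b}=\pi_t$ for $t\le s$. They define strategies $\pi^0_t=\mu_t$ and $\pi^k_t=\kappa_{t,b^k_t}$ in $\Pi^1$; the strategy $\pi^k$ bets on the key $k$. Let $w_k(t)$ and $w_k'(t)$ be the weights of the path on $[0,t]$ under $(\pi^0,b^k)$ and $(\pi^k,b^k)$, respectively. Put $G_k=w_k^{1-\beta}(w'_k)^\beta$ and
\[
\Phi_t=\Bigl(\frac1K\sum_kG_k(t)^p\Bigr)^{1/p},\qquad
\nu_t(b)=\frac{\sum_kG_k(t-)^pI_{\{b^k_t=b\}}}{\sum_kG_k(t-)^p}.
\]
If the denominator vanishes, let $\nu_t$ be uniform. Between jumps, $\dot\Phi_t=d_\theta(\xi_t,\mu_t,\kappa_t,\nu_t)\Phi_t$. At a jump to $j$, $\Phi$ is multiplied by $q_\theta(j|\xi_{t-},\mu_t,\kappa_t,\nu_t)$. Thus $\Phi_t=\mathcal E_t[d_\theta,q_\theta]$.

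Fix $\delta>0$. For $t>s$ let $\tau$ be the last time strictly before $t$ which is a jump time or belongs to $\{s,s+\delta,s+2\delta,\dots\}$. Define $\hat\nu_t$ like $\nu_t$, with $G_k(\tau)$ in place of $G_k(t-)$. Let $(\mu_t,\kappa_t)$ be a Borel maximizer of the bracket in \eqref{H} for the state $\xi_{t-}$ and the mixed action $\hat\nu_t$. This defines all the processes recursively. When $\xi_{t-}\in D$ we have $G_k(t-)=G_k(\tau)e^{O(\delta)}$, so $|\nu_t-\hat\nu_t|=O(\delta)$ uniformly in $K$. By uniform continuity, for small $\delta$ the bracket at $(\mu_t,\kappa_t,\nu_t)$ is at least $\lambda\psi(\xi_{t-})$. Outside $D$ this inequality is trivial. Lemma \ref{Lpath}(ii), applied from time $s$, gives
\begin{equation}\label{low}
\int\Phi_T\psi(\xi_T)\,d\omega\ge e^{\lambda(T-s)}\int\Phi_s\psi(\xi_s)\,d\omega.
\end{equation}
Since $\Phi_s\ge K^{-1}\sum_kw_k(s)$ and $c\ge0$, the last integral is at least the average of $E_i^{\pi,\sigma^z}[\psi(\xi_s)]$ over the keys. This average does not depend on $T$, and it is positive by Lemma \ref{Lreach}.

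Now apply \eqref{holder} to the uniform distribution on the keys, for which $\|\cdot\|_\infty\le K\|\cdot\|_1$. It gives
\[
\Phi_T\le K^\alpha\Bigl(\frac1K\sum_kw_k(T)\Bigr)^{1-\beta}\Bigl(\frac1K\sum_kw'_k(T)\Bigr)^{\beta}.
\]
The first average integrates to $Z_T(i,\pi^0,\sigma)$, and $\int w_k'(T)\,d\omega\le KZ_T(i,\pi^k,\sigma)$. By H\"older's inequality,
\[
\int\Phi_T\,d\omega\le K^{\alpha+\beta}\max_{0\le k\le K}Z_T(i,\pi^k,\sigma).
\]
Together with \eqref{low} and the boundedness of $\psi$, this proves the claim.

Apply the claim repeatedly, starting with $s=1$. At step $l$ choose $T=T_l$ so large that $T_l^{-1}\ln Z_{T_l}\ge\lambda-(\alpha+\beta)h-1/l$. Then continue uniformly for one unit of time and put $s=T_l+1$. This produces a single strategy with $J\ge\lambda-(\alpha+\beta)h$.
\end{proof}

We turn to the construction of coin strategies. Put
\[
\hat q(j|i,a,b)=q(j|i,a,b)W(j)/W(i),\qquad j\ne i.
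\]
From now on weights are formed with $\hat q$ in place of $q$, keeping the same $d$, and $\hat Z_T$ denotes the resulting version of $Z_T$. This multiplies a weight by $W(\xi_T)/W(i)$, so $Z_T\le W(i)\hat Z_T$. Fix an action $b_0(i)\in B(i)$ for each $i$.

\begin{definition}
A scheme consists of a finite set $D\subset S$, rational mixed actions $\nu_i\in P(B(i))$ with $\nu_i=\delta_{b_0(i)}$ for $i\notin D$, and functions $x^r(i)$ and $y^r(i,j,b)>0$, $r=0,1,2$. We require that $x^r$ and $\ln y^r$ be bounded and that, for all $i\in S$,
\begin{align}
\max_a\sum_b\nu_i(b)\Bigl[d(i,a,b)+\sum_{j\ne i}\hat q(j|i,a,b)y^0(i,j,b)\Bigr]&\le x^0(i),\label{S0}\\
\max_a\Bigl[d(i,a,\nu_i)+\sum_{j\ne i}\ \max_{b:\nu_i(b)>0}\hat q(j|i,a,b)y^1(i,j,b)\Bigr]&\le x^1(i),\label{S1}\\
\sum_b\nu_i(b)\max_a\Bigl[d(i,a,b)+\sum_{j\ne i}\hat q(j|i,a,b)y^2(i,j,b)\Bigr]&\le x^2(i).\label{S2}
\end{align}
\end{definition}

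These inequalities will control, respectively, the total weight of the keys not yet exploited by player 1, the largest weight of such a key, and the weight of an exploited key.

Suppose that $Q$ schemes are given. Let $D^*$ be the union of their sets $D$, and let $m\ge2$ be a common denominator of their mixed actions. For each scheme and each $i$, fix a map $\mathsf b_i:\{0,\dots,m-1\}\to B(i)$ carrying the uniform distribution to $\nu_i$. A \emph{marked path} is a path with a digit $u\in\{0,\dots,m-1\}$ attached to each jump from a state of $D^*$.

A \emph{plan} consists of such schemes, an integer $\ell\ge1$ and a Borel selection rule. It divides a marked path into consecutive \emph{stages} $(\tau,\tau']$, the first starting at $0$. At time $\tau$ the rule selects a scheme as a function of the marked path on $[0,\tau]$. If $D$ is the set of this scheme, then $\tau'$ is the first time $t$ at which
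\[
t-\tau+\#\{\text{jumps from states of $D$ in }(\tau,t]\}\ge\ell.
\]
To the $l$-th jump we attach the action $b_l=\mathsf b_{i_{l-1}}(u)$ if it has the mark $u$, and $b_l=b_0(i_{l-1})$ if it is unmarked. The \emph{scores} of the plan are
\[
X^r_t=\int_0^tx^r(\xi_s)\,ds-\sum_{t_l\le t}\ln y^r(i_{l-1},i_l,b_l)+n_t\ln Q,\qquad r=0,1,2.
\]
Here $x^r$, $y^r$ and $\mathsf b$ belong to the scheme in force, and $n_t$ is the number of stages with $\tau<t$. For $v,h\ge0$ we speak of a \emph{$(v,h)$-plan} if there is a constant $C_0\ge0$ such that, on every marked path and for all $t$,
\begin{equation}\label{plan}
X^0_t\le vt+C_0,\qquad \max\{X^1_t,X^2_t\}\le(v+h)t+C_0.
\end{equation}

Let $u_k(t)=\lfloor m^kt\rfloor\bmod m$ be the $k$-th digit of $t$ in base $m$. For each $k\ge1$ a plan defines a pure strategy $\sigma_k$ as follows. Mark a jump from $D^*$ at time $s$ with $u_k(s)$, run the plan on the resulting marked path, and play $\mathsf b_{\xi_{t-}}(u_k(t))$ at time $t$.

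\begin{lemma}\label{Lblock}
Fix a $(v,h)$-plan and an integer $M\ge1$. Put
\[
\Gamma_0=e^{vM+C_0+2},\qquad\Gamma_1=e^{hM}\Gamma_0.
\]
There are constants $k_0$ and $C_1$ with the following property. Let $i\in S$ and $\pi\in\Pi^1$, and let $w_k$ be the weight on $[0,M]$ under $(\pi,\sigma_k)$. Then there is a set $\mathscr E(\omega)$ of ``exposed'' indices, depending measurably on $\omega$, such that for every finitely supported sequence $\eta_k\ge0$,
\begin{gather}
\int\sum_{k\notin\mathscr E}\eta_kw_k\,d\omega\le\Gamma_0\|\eta\|_1+C_1\|\eta\|_\infty,\label{B1}\\
\int\sup_{k\notin\mathscr E}w_k\,d\omega\le\Gamma_1,\qquad\int\sum_{k\in\mathscr E}w_k\,d\omega\le C_1,\label{B2}\\
\int w_k\,d\omega\le\Gamma_1\quad\text{for all }k\ge k_0.\label{B3}
\end{gather}
\end{lemma}

\begin{proof}
Constants $C$ may depend on the plan and on $M$, but not on $i$, $\pi$ or $k$. Let $s_1<\dots<s_N$ be the times of the jumps of $\omega$ from $D^*$, and put $\mathbf u_k=(u_k(s_1),\dots,u_k(s_N))$. Given marks $\mathbf u\in\{0,\dots,m-1\}^N$, write $\nu_t$ and $\mathsf b_t$ for the data of the scheme in force at time $t$, at the state $\xi_{t-}$. Define
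\begin{align*}
w(\omega,\mathbf u)&=\exp\Bigl(\int_0^Md(\xi_t,\pi_t,\nu_t)\,dt\Bigr)\prod_l\hat q(i_l|i_{l-1},\pi_{t_l},b_l),\\
\zeta_k(\omega,\mathbf u)&=\int_0^M\bigl[d(\xi_t,\pi_t,\mathsf b_t(u_k(t)))-d(\xi_t,\pi_t,\nu_t)\bigr]dt.
\end{align*}
Then $w_k=w(\omega,\mathbf u_k)\exp\zeta_k(\omega,\mathbf u_k)$. We set $\mathscr E(\omega)=\{k:\zeta_k(\omega,\mathbf u_k)>1\}$.

\emph{Step 1: a dominating weight.} Let $\bar x_t=\max_bd(\xi_{t-},\pi_t,b)$ and $\bar y_t(j)=\max_b\hat q(j|\xi_{t-},\pi_t,b)$. Both $w(\omega,\mathbf u)$ and $w_k$ are at most $\bar w=\mathcal E_M[\bar x,\bar y]$. Assumption \ref{A1} gives $\bar x_t+\sum_j\bar y_t(j)\le\bar\lambda$. So $e^{-\bar\lambda M}\bar w$ is at most the density of the process with intensities $\bar y$. For that process the jumps from the finite set $D^*$ have intensity bounded by a constant. Conditioning successively on these jumps, we get for Borel $F\ge0$
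\begin{equation}\label{dom}
\int_{\{N=n\}}\bar w\,F(s_1,\dots,s_n)\,d\omega\le C^{n+1}\int_{0<s_1<\dots<s_n<M}F\,ds.
\end{equation}
In particular, $\int\bar w\,m^N\,d\omega\le C$.

\emph{Step 2: the mean and the maximum over the marks.} By \eqref{S0} and Lemma \ref{Lpath}(i) for marked paths, $\int m^{-N}\sum_{\mathbf u}we^{-X^0_M}d\omega\le1$. Hence, by \eqref{plan},
\begin{equation}\label{mean}
\int m^{-N}\sum_{\mathbf u}w(\omega,\mathbf u)\,d\omega\le e^{vM+C_0}.
\end{equation}
Next, if a fixed infinite sequence $\mathbf s$ of schemes is used in the successive stages, then the stages depend on $\omega$ alone. For this sequence let $\mathcal E^{\mathbf s}=\mathcal E_M[x,y]$, where
\[
\begin{gathered}
x_t=d(\xi_{t-},\pi_t,\nu_t)-x^1(\xi_{t-}),\\
y_t(j)=\max_{b:\nu_t(b)>0}\hat q(j|\xi_{t-},\pi_t,b)\,y^1(\xi_{t-},j,b).
\end{gathered}
\]
By \eqref{S1} and Lemma \ref{Lpath}(i), $\int\mathcal E^{\mathbf s}d\omega\le1$. If $\mathbf s$ begins with the $n_M$ schemes selected by the plan on $(\omega,\mathbf u)$, then $we^{-X^1_M}\le Q^{-n_M}\mathcal E^{\mathbf s}(\omega)$. A sequence with independent uniform terms begins in this way with probability $Q^{-n_M}$. Thus $\max_{\mathbf u}we^{-X^1_M}$ is at most the expectation of $\mathcal E^{\mathbf s}(\omega)$ over such a random sequence. It follows that
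\[
\int\max_{\mathbf u}w(\omega,\mathbf u)\,d\omega\le e^{(v+h)M+C_0},
\]
which gives the first inequality in \eqref{B2}.

\emph{Step 3: few indices are exposed.} For fixed $(\omega,\mathbf u)$,
\[
\zeta_k(\omega,\mathbf u)=\sum_{u=0}^{m-1}\int_0^MI_{\{\xi_t\in D^*\}}\,d(\xi_t,\pi_t,\mathsf b_t(u))\Bigl(I_{\{u_k(t)=u\}}-\frac1m\Bigr)dt.
\]
For each $u$, the functions in the last parentheses, $k\ge1$, are bounded by $1$ and orthogonal in $L^2(0,M)$. The remaining factor is bounded and does not depend on $k$. Bessel's inequality gives $\sum_k\zeta_k(\omega,\mathbf u)^2\le C$. Summing over $\mathbf u$, we get $|\mathscr E(\omega)|\le Cm^N$. Step 1 now gives the second inequality in \eqref{B2}.

\emph{Step 4: averaging over the indices.} Under normalized Lebesgue measure on $[0,M]^n$, the vectors $\mathbf u_k$, $k\ge1$, are independent and uniform. So the function
\[
F_{\mathbf u}(s_1,\dots,s_n)=\sum_k\eta_k\bigl(I_{\{\mathbf u_k=\mathbf u\}}-m^{-n}\bigr)
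\]
has norm at most $M^{n/2}\|\eta\|_2$ in $L^2([0,M]^n)$. By \eqref{dom} and the Cauchy--Schwarz inequality,
\[
\int\sum_{\mathbf u}w(\omega,\mathbf u)|F_{\mathbf u}|\,d\omega\le\sum_{n\ge0}m^nC^{n+1}\frac{M^n}{\sqrt{n!}}\,\|\eta\|_2=C'\|\eta\|_2 .
\]
Moreover $C'\|\eta\|_2\le\|\eta\|_1+C'^2\|\eta\|_\infty$. With \eqref{mean} this yields
\[
\int\sum_k\eta_kw(\omega,\mathbf u_k)\,d\omega\le(e^{vM+C_0}+1)\|\eta\|_1+C'^2\|\eta\|_\infty.
\]
Since $w_k\le e\,w(\omega,\mathbf u_k)$ for $k\notin\mathscr E$, we obtain \eqref{B1}.

\emph{Step 5: a single index.} Use the marks $\mathbf u_k$. Let $\chi_t(b)$ be the maximum over $a$ in \eqref{S2}, for the current state and scheme, and put
\[
\Delta_k=\int_0^M\Bigl[\chi_t(\mathsf b_t(u_k(t)))-\sum_b\nu_t(b)\chi_t(b)\Bigr]dt.
\]
By \eqref{S2} and Lemma \ref{Lpath}(i), $\int w_k\exp(-X^2_M-\Delta_k)\,d\omega\le1$. The integrand of $\Delta_k$ vanishes outside $D^*$. At most $M+N$ stages are completed by time $M$. So the time spent in $D^*$ splits into at most $M+2N+1$ intervals with constant state and scheme. On each of them the integrand is the restriction of a bounded function with period $m^{1-k}$ and mean zero. Hence $|\Delta_k|\le Cm^{-k}(N+1)$.

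By Step 1 we can choose $N_0$ with $\int_{\{N>N_0\}}\bar w\,d\omega\le1$. Then choose $k_0$ such that $|\Delta_k|\le1$ whenever $N\le N_0$ and $k\ge k_0$. For such $k$,
\[
\int w_k\,d\omega\le e^{(v+h)M+C_0+1}+1\le\Gamma_1.\qedhere
\]
\end{proof}

\begin{proposition}\label{Pcode}
Let $h,\bar v\ge0$, and suppose that a $(v,h)$-plan exists for every $v>\bar v$. Then there is $\sigma\in\Sigma(h)$ such that
\[
\limsup_{T\to\infty}\frac1T\ln\sup_{\pi\in\Pi^1}Z_T(i,\pi,\sigma)\le\bar v\qquad\text{for all }i\in S.
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$ and a plan with $v=\bar v+\varepsilon/3$. Choose $M$ with $(C_0+2)/M\le\varepsilon/3$. Draw $k$ uniformly from $\{k_0,\dots,k_0+K-1\}$. Play $\sigma_k$ on consecutive blocks of length $M$, restarting the plan in each block but keeping $k$.

Fix $i$ and $\pi$. For a path on $[0,lM]$, let $\eta_k$ be $1/K$ times its weight under the key $k$. Given the past, the continuation of $\pi$ is again a strategy, so Lemma \ref{Lblock} applies in every block. Call $k$ \emph{hidden} if it is exposed in none of the first $l$ blocks, and put
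\[
\begin{gathered}
U_l=\int\sum_{k\text{ hidden}}\eta_k\,d\omega,\qquad Y_l=\int\max_{k\text{ hidden}}\eta_k\,d\omega,\\
E_l=\int\sum_{k\text{ not hidden}}\eta_k\,d\omega,
\end{gathered}
\]
with $\max\emptyset=0$. Then $U_0=1$, $Y_0=1/K$ and $E_0=0$. By \eqref{B1}--\eqref{B3},
\[
U_{l+1}\le\Gamma_0U_l+C_1Y_l,\qquad Y_{l+1}\le\Gamma_1Y_l,\qquad E_{l+1}\le\Gamma_1E_l+C_1Y_l.
\]
Since $1\le\Gamma_0\le\Gamma_1$, it follows that
\[
\hat Z_{lM}=U_l+E_l\le\Gamma_0^l+2C_1l\,\Gamma_1^l/K.
\]
Put $L=lM$, $n=\lceil hL/\ln2\rceil$ and $K=2^n$. The right side is then at most $(1+2C_1l)\Gamma_0^l$. For large $l$ we have thus obtained a way of playing a period of length $L$ with $n$ coins such that
\begin{equation}\label{period}
n\ln2\le(h+\varepsilon)L,\qquad\sup_{i,\pi}\hat Z_L\le e^{(\bar v+\varepsilon)L}.
\end{equation}

Let $L_s$ be the length obtained for $\varepsilon=1/s$. For $s=1,2,\dots$ in turn, play $\lceil sL_{s+1}/L_s\rceil$ periods of this type, with fresh coins in each period. The weight averaged over the coins factorizes over the periods, so the bounds on $\hat Z$ in \eqref{period} multiply. The period containing $T$ has length $o(T)$. Hence the resulting strategy belongs to $\Sigma(h)$. The assertion follows because $Z_T$ is nondecreasing in $T$ and $Z_T\le W(i)\hat Z_T$.
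\end{proof}

A plan with a single scheme already shows that a finite rate is enough.

\begin{thm}\label{T2}
Suppose Assumption \ref{A1} holds. Then, for all $i\in S$ and $h\ge0$,
\[
\max\{\rho,\bar\rho-h\}\le R(i,h)\le\min\bigl\{\bar\rho,\ \max\{\rho,\bar\lambda-h\}\bigr\}.
\]
In particular $R(i,0)=\bar\rho$, and this is also the infimum of the costs guaranteed by pure strategies. Moreover, some $\sigma\in\Sigma(\bar\lambda-\rho)$ satisfies $\sup_\pi J(i,\pi,\sigma)=\rho$ for all $i$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{T1} with $\theta=(0,0)$ and $\theta=(0,1)$. Pure strategies belong to $\Sigma(0)$, so Proposition \ref{Pvalue} gives the upper bound $\bar\rho$ and the statement about $h=0$.

Let $v>\max\{\rho,\bar\lambda-h\}$. Take $\psi$ from Lemma \ref{Lsuper} for $\theta=(0,0)$ and some $\lambda\in(\rho,v)$. Put $\phi=\psi/W$, and let $D\supset\mathscr K$ be a finite set outside which $\phi=1$. Define
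\[
y^0(i,j,b)=\phi(j)/\phi(i),\qquad x^0=v,\qquad y^1=y^2=1,\qquad x^1=x^2=\bar\lambda.
\]
For $i\in D$, \eqref{S0} holds if $\nu_i$ is rational and close to a minimizer in \eqref{H}. For $i\notin D$ its left side is at most $\bar LW(i)/W(i)\le-\gamma$. Inequalities \eqref{S1} and \eqref{S2} follow from $\bar LW\le\bar\lambda W$. With $Q=1$, this scheme forms a $(v,h)$-plan, since the sum in $X^0$ telescopes. Proposition \ref{Pcode} gives the remaining assertions.
\end{proof}

To reach $R^*(h)$ we need one scheme for each way of weighting the three scores. We identify $\theta=(\alpha,\beta)$ with the probability vector $(\theta_0,\theta_1,\theta_2)=(1-\alpha-\beta,\alpha,\beta)$.

\begin{lemma}\label{Ldual}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $\theta\in\Theta$ and $\lambda>\max\{\Lambda(\theta),0\}$. There are a scheme, a bounded function $\varphi$ and $\varepsilon>0$ such that $y^r(i,j,b)=1$ when $i,j\notin D$, and, for all $i\ne j$ and $b$,
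\begin{equation}\label{dual}
\begin{gathered}
\sum_r\theta_rx^r(i)\le\lambda-\varepsilon,\\
\sum_r\theta_r\ln y^r(i,j,b)=\varphi(j)-\varphi(i)+\varepsilon I_D(i).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lsuper} with a number slightly smaller than $\lambda$. Put $\phi=\psi/W$ and $\varphi=\ln\phi$, and let $D\supset\mathscr K$ be a finite set outside which $\phi=1$. For $i\notin D$ take $y^r(i,j,b)=\phi(j)\le1$ and $x^r(i)=-\gamma$. Then \eqref{S0}--\eqref{S2} hold at $i$.

Fix $i\in D$ and drop it from the notation. Absorbing $W(j)/W(i)$ into $g_{ij}$, write $\hat q(j|i,a,b)=f_j(a)g_j(b)$, and put $\phi_j=\phi(j)/\phi(i)$. The maximum in \eqref{H} is continuous in $\nu$ among measures with a given support. So there is a rational $\nu=\nu_i$ such that
\begin{equation}\label{strict}
\max_{\mu,\kappa}\Bigl[d_\theta(\mu,\kappa,\nu)+\sum_{j\ne i}\phi_j\bigl\|f_j(\mu)^{1-\beta}f_j(\kappa_\cdot)^\beta g_j\bigr\|_p\Bigr]<\lambda.
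\end{equation}
Here and below, norms are taken with respect to $\nu$. Consider the families $y=(y^r(j,b))$ with bounded logarithms and
\begin{equation}\label{constraint}
\prod_ry^r(j,b)^{\theta_r}=\phi_j.
\end{equation}
Their logarithms form a convex set. For $\mu^0,\mu^1\in P(A(i))$ and $\kappa$ as before, put $P^0_j=f_j(\mu^0)g_j$, $P^1_j=f_j(\mu^1)g_j$, $P^2_j=f_j(\kappa_\cdot)g_j$, and
\begin{align*}
F={}&\theta_0d(\mu^0,\nu)+\theta_1d(\mu^1,\nu)+\theta_2\sum_b\nu(b)d(\kappa_b,b)\\
&+\sum_{j\ne i}\Bigl(\theta_0\|P^0_jy^0(j,\cdot)\|_1+\theta_1\|P^1_jy^1(j,\cdot)\|_\infty+\theta_2\|P^2_jy^2(j,\cdot)\|_1\Bigr).
\end{align*}
The function $F$ is convex in $\ln y$. It is affine in $(\mu^0,\mu^1,\kappa)$, because $f_j(\mu^1)$ factors out of the supremum norm. This is the point at which the product form is needed. By Fan's minimax theorem \cite[Theorem 2]{Fan},
\[
\inf_y\max_{\mu^0,\mu^1,\kappa}F=\max_{\mu^0,\mu^1,\kappa}\inf_yF.
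\]

Fix $(\mu^0,\mu^1,\kappa)$ and put $G_j=\prod_r(P^r_j)^{\theta_r}$. We claim that the infimum of the $j$-th term of the series under \eqref{constraint} is at most $s_j=\phi_j\|G_j\|_p$. If $\alpha=1$, take $y^r(j,\cdot)=\phi_j$. If $\alpha<1$ and all the $P^r_j$ are positive, define $y$ by
\[
P^0_jy^0=P^2_jy^2=s_j\bigl(G_j/\|G_j\|_p\bigr)^p,\qquad P^1_jy^1=s_j.
\]
Then \eqref{constraint} holds, since $p(\theta_0+\theta_2)=1$, and all three norms equal $s_j$. In the remaining case, replace $P^r_j$ by $P^r_j+\delta$ and let $\delta\downarrow0$. This proves the claim.

We use these choices for finitely many $j$, and $y^r(j,\cdot)=\phi_j$ for the others. The latter terms are bounded by a tail of the convergent series $\sum_j\phi_j\max_{a,b}\hat q(j|i,a,b)$. Hence the infimum of the series in $F$ is at most $\sum_js_j$. Now choose $\mu$ with $(1-\beta)\mu=\theta_0\mu^0+\theta_1\mu^1$. The first line of $F$ equals $d_\theta(\mu,\kappa,\nu)$. The inequality of the arithmetic and geometric means gives $G_j\le f_j(\mu)^{1-\beta}f_j(\kappa_\cdot)^\beta g_j$. So $\inf_yF$ is at most the left side of \eqref{strict}.

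Consequently $\max F<\lambda$ for some $y$. The number $\max F$ is the $\theta$-weighted sum of the left sides of \eqref{S0}--\eqref{S2}. Multiply this $y$ by $e^\varepsilon$, and define $x^r(i)$ as the resulting left sides. Since $D$ is finite, \eqref{dual} holds for small $\varepsilon$.
\end{proof}

\begin{thm}\label{T3}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Then, for all $i\in S$ and $h\ge0$,
\[
R(i,h)=\sup_{(\alpha,\beta)\in\Theta}\{\Lambda(\alpha,\beta)-(\alpha+\beta)h\}.
\]
The infimum defining $R(i,h)$ is attained by a strategy which does not depend on $i$. In particular, $R(i,\cdot)$ is convex and $1$-Lipschitz, and some strategy in $\Sigma(h)$ guarantees the value $\rho$ if and only if
\[
h\ge h^*:=\sup_{(\alpha,\beta)\in\Theta\setminus\{(0,0)\}}\frac{\Lambda(\alpha,\beta)-\rho}{\alpha+\beta}.
\]
\end{thm}

\begin{proof}
By Theorem \ref{T1} and Proposition \ref{Pcode}, it suffices to construct a $(v,h)$-plan for each $v>R^*(h)$. Note that $v>\rho\ge0$. We shall bound from above the coordinates of
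\[
\mathbf X_t=\bigl(X^0_t-vt,\ X^1_t-(v+h)t,\ X^2_t-(v+h)t\bigr).
\]
For each $\theta$, apply Lemma \ref{Ldual} with $\lambda=v+(\alpha+\beta)h$. Suppose the resulting scheme is used on an interval of length $t$ containing $n$ jumps from its set $D$. There are at most $n+1$ jumps into $D$ from outside, and no other jumps affect the scores. Let $\Delta$ be the increment of $\mathbf X$ on this interval, leaving out the terms in $\ln Q$. By \eqref{dual},
\[
|\Delta|\le C(t+n+1),\qquad\theta\cdot\Delta\le-\varepsilon(t+n)+C,
\]
where $|\cdot|$ is the Euclidean norm and $C,\varepsilon$ depend on $\theta$ but not on the marked path. Hence, for all $\theta'$ in an open neighborhood of $\theta$,
\[
\theta'\cdot\Delta\le-\frac\varepsilon2(t+n)+C+\frac\varepsilon2.
\]
Cover $\Theta$ by finitely many, say $Q$, of these neighborhoods, and keep the corresponding schemes. At the end of a stage, $\ell\le t+n\le\ell+1$. We can therefore fix $\ell$ so large that the full increment $\Delta$ over a stage, now including $\ln Q$ in each coordinate, satisfies $\theta'\cdot\Delta\le-1$ throughout the neighborhood of the scheme used. All increments within a stage have norm at most some constant $C_2$.

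The selection rule is Blackwell's. At the start of a stage let $\mathbf X^+$ be the coordinatewise positive part of $\mathbf X$. If $\mathbf X^+\ne0$, select the first scheme whose neighborhood contains $\theta'=\mathbf X^+/\|\mathbf X^+\|_1$. Otherwise select the first scheme. Then
\[
|(\mathbf X+\Delta)^+|^2\le|\mathbf X^++\Delta|^2\le|\mathbf X^+|^2-2\|\mathbf X^+\|_1+C_2^2.
\]
So $|\mathbf X^+|$ does not increase over a stage which starts with $|\mathbf X^+|\ge C_2^2/2$. Since $\mathbf X_0=0$, we get $|\mathbf X_t^+|\le C_2^2/2+2C_2$ for all $t$. This is \eqref{plan}.
\end{proof}

\section{Examples}

The first example can be solved explicitly and shows that both parameters are needed.

\begin{example}\label{E1}
Let $S=\mathbb Z/3\mathbb Z$, $A(i)=B(i)=\{-1,1\}$ and $c(i,a,b)=1+ab$. Thus an inspector (player 1) is paid while she matches the action of player 2. For $r>0$ and $0\le\delta\le1$, the state jumps from $i$ to $i+b$ at rate $r(1+\delta)/2$, and to $i-b$ at rate $r(1-\delta)/2$. Each jump is a signal about $b$, whose accuracy is measured by $\delta$. Put
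\[
G(\alpha)=\Bigl(\frac{(1+\delta)^p+(1-\delta)^p}{2}\Bigr)^{1/p},\quad p=\frac1{1-\alpha},\qquad G(1)=1+\delta.
\]
\end{example}

\begin{proposition}
In Example \ref{E1}, $\rho=1$, $\bar\rho=2$ and
\[
R(i,h)=1+(1-h/h^*)^+.
\]
If $r\delta\le1$, then $h^*=1$. If $r\delta>1$, then $h^*=1/\alpha_0$, where $G(\alpha_0)=1+1/r$. In particular, for $\delta=1$ and $r\ge1$, the least number of tosses per unit time that guarantees the value is $1/\ln(1+1/r)$.
\end{proposition}

\begin{proof}
Take $\psi\equiv1$ and write $s=\nu(1)$. The maximum over $(\mu,\kappa)$ in \eqref{H} is
\[
1-r+(1-\beta)|2s-1|+\beta+\sum_{j\ne i}\|q(j|i,\cdot)\|_{L^p(\nu)}.
\]
This is symmetric about $s=1/2$ and concave on $[1/2,1]$, so it is minimized at $s=1/2$ or $s=1$. Thus $H_\theta1$ is constant. By (H1), applied at a maximum of a subsolution, this constant is $\Lambda(\theta)$. Hence
\[
\Lambda(\alpha,\beta)=1+\min\{1,\ \beta+r(G(\alpha)-1)\}.
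\]
Both assumptions hold if $\delta<1$. If $\delta=1$, only irreducibility fails. It was used solely, through Lemma \ref{Lreach}, to reach the support of a subsolution, and here we can use $\psi\equiv1$. So the conclusions of Proposition \ref{Pvalue} and Theorem \ref{T3} hold in all cases.

By H\"older's inequality $G$ is convex, and $G(0)=1$. On the segment $\alpha+\beta=t$, the maximum of $\beta+r(G(\alpha)-1)$ is therefore $k(t)=\max\{t,r(G(t)-1)\}$. The function $k$ is convex and increasing, with $k(0)=0$ and $k(1)\ge1$. Let $k(t_0)=1$. Then $\min\{1,k(t)\}-th$ is maximized at $0$ or at $t_0$, so $R(i,h)=1+(1-t_0h)^+$. We have $t_0=1$ if $r\delta\le1$, and $t_0=\alpha_0$ otherwise. For $\delta=1$, $G(\alpha)=2^\alpha$.
\end{proof}

Thus leakage costs player 2 nothing until $r\delta$ exceeds $1$. The example also shows that the need for a positive rate can come from the criterion alone. Let $\delta=0$, and let player 2 play one of the first $K$ Rademacher functions of time, chosen once and for all. By the Cauchy--Schwarz inequality his \emph{expected} average cost is at most $1+K^{-1/2}$. Under \eqref{J}, however, no finite number of coins guarantees less than $2$. The two players are also in different positions. By Jensen's inequality, player 1 guarantees the value $1$ by tossing a single coin and keeping the resulting action forever.

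\begin{example}\label{E2}
Consider the birth-death system of \cite[Section 4]{GGPP} on $S=\{0,1,\dots\}$, with finite action sets. From state $0$ the process jumps to $j\ge1$ at rate $q_0(j+3)^{-4}$, where $q_0>0$. For $i\ge1$ the only jumps have the positive rates
\[
q(i+1|i,a,b)=\hat\mu i+\hat h_1(i,a),\qquad q(i-1|i,a,b)=\hat\lambda(i+3)^2+\hat h_2(i,b),
\]
where $\hat\lambda\ge2$, $|\hat h_1|\le\hat\mu$ and $|\hat h_2|\le\hat\lambda$. We allow any cost with $0\le c(i,a,b)\le i+C$. It need not be additive in the two actions.
\end{example}

\begin{proposition}
Example \ref{E2} satisfies Assumptions \ref{A1} and \ref{A2}. Hence Theorem \ref{T3} gives $R(i,h)$ for every $h$, and a finite rate of coin tosses guarantees the value, although the jump rates are unbounded.
\end{proposition}

\begin{proof}
Irreducibility is clear. Each rate depends on the action of at most one player, so Assumption \ref{A2} holds. Let $U(i)=(i+3)^s$ with $s\in\{1,2\}$. Then $\bar LU(0)<\infty$, because $\sum_j(j+3)^{-2}<\infty$. For $i\ge1$, passing from $q$ to $\bar q$ adds at most $2\hat\lambda$ to the death rate. Therefore
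\[
\frac{\bar LU(i)}{U(i)}\le i+\hat\lambda(i+3)^2\Bigl(\frac{U(i-1)}{U(i)}-1\Bigr)+O(1)=(1-s\hat\lambda)i+O(1),
\]
which tends to $-\infty$. So Assumption \ref{A1}(ii) holds with $W(i)=i+3$ and $V(i)=(i+3)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} S. Arimoto, On the converse to the coding theorem for discrete memoryless channels, \emph{IEEE Trans. Inform. Theory} 19 (1973), 357--359.

\bibitem{BG} A. Basu and M. K. Ghosh, Zero-sum risk-sensitive stochastic games on a countable state space, \emph{Stochastic Process. Appl.} 124 (2014), 961--983.

\bibitem{BR} N. B\"auerle and U. Rieder, Zero-sum risk-sensitive stochastic games, \emph{Stochastic Process. Appl.} 127 (2017), 622--642.

\bibitem{BP} A. Biswas and S. Pradhan, Ergodic risk-sensitive control of Markov processes on countable state space revisited, arXiv:2104.04825.

\bibitem{Bl} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

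\bibitem{CV} K. Chatterjee and Y. Velner, Hyperplane separation technique for multidimensional mean-payoff games, \emph{J. Comput. System Sci.} 88 (2017), 236--259.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953), 42--47.

\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Zero-sum games for continuous-time Markov decision processes with risk-sensitive average cost criterion, arXiv:2109.08837.

\bibitem{GKP} M. K. Ghosh, K. Suresh Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, arXiv:1603.02400.

\bibitem{GT} O. Gossner and T. Tomala, Secret correlation in repeated games with imperfect monitoring, \emph{Math. Oper. Res.} 32 (2007), 413--424.

\bibitem{GV} O. Gossner and N. Vieille, How to play with a biased coin?, \emph{Games Econom. Behav.} 41 (2002), 206--226.

\bibitem{HNU} P. Hub\'a\v{c}ek, M. Naor and J. Ullman, When can limited randomness be used in repeated games?, arXiv:1507.01191.

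\bibitem{Ja} J. Jacod, Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 235--253.

\bibitem{MA} N. Merhav and E. Arikan, The Shannon cipher system with a guessing wiretapper, \emph{IEEE Trans. Inform. Theory} 45 (1999), 1860--1866.

\bibitem{NO} A. Neyman and D. Okada, Repeated games with bounded entropy, \emph{Games Econom. Behav.} 30 (2000), 228--247.

\bibitem{VG} M. Valizadeh and A. Gohari, Playing games with bounded entropy, arXiv:1702.05719.

\bibitem{ZO} T. Zhong and Y. Ouyang, The optimal cost of holding actions fixed in jump control, arXiv:2605.24878.

\end{thebibliography}

\end{document}
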